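# Exact risk constants for high-dimensional density estimation under symmetry and shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Samworth showed that a log-concave density on $\mathbb R^p$ whose super-level sets are dilates of a known convex body can be estimated by maximum likelihood with worst-case risk $O(n^{-4/5})$, whatever the value of $p$. The exponent is optimal. We identify the leading constants, and prove that the estimator can be improved. Uniformly in $p$ and in the body, its worst-case risk in their divergence is asymptotic to $\kappa A_pn^{-4/5}$, while the minimax squared Hellinger risk is asymptotic to $\rho A_pn^{-4/5}/4$. Here $\kappa$ and $\rho$ are universal constants of a white noise problem, and $A_p$ is the value of a one-dimensional variational problem. The worst-case squared Hellinger risk of maximum likelihood exceeds the minimax risk by a universal factor greater than one. No smoothness is assumed, and the same conclusions hold for ordinary log-concave densities on the line.

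## 1 Introduction

The minimax theory of a nonparametric problem is usually built in two stages. The first finds the best rate of convergence. The second finds the constant in front of that rate, and so distinguishes between estimators that share it. For Sobolev classes, the second stage goes back to Pinsker (1980). For log-concave densities, the published global theory has concentrated on the first, and the optimality of the maximum likelihood estimator (MLE) is understood up to unspecified factors.

A striking result of this kind concerns high dimensions. Let $K\subseteq\mathbb R^p$ be a convex body with $0$ in its interior and Minkowski functional $\|\cdot\|_K$. Write $\mathcal F_p^K$ for the class of densities $e^{\phi(\|\cdot\|_K)}$ whose *generator* $\phi$ is decreasing, concave and upper semi-continuous. Let $\hat f_n$ be the MLE over this class, based on independent $X_1,\dots,X_n$ with density $f_0$. The main theorem of Xu and Samworth (2021, Theorem 7) states that
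$$\sup_{f_0\in\mathcal F_p^K}\mathbb E\,d_X^2(\hat f_n,f_0)\le Cn^{-4/5},\qquad d_X^2(\hat f_n,f_0):=\frac1n\sum_{i=1}^n\log\frac{\hat f_n(X_i)}{f_0(X_i)},\tag{1}$$
for $n\ge8$ and an unspecified universal $C$. The divergence $d_X^2$ dominates the squared Hellinger distance $d_{\mathrm H}^2(f,g):=\int(f^{1/2}-g^{1/2})^2$, and the journal version of their paper shows that $n^{-4/5}$ is the minimax rate.

In this paper we carry out the second stage for this problem. Section 2 introduces a curvature constant $A_p$ and two white noise constants $\kappa$ and $\rho$. In Section 3.1 we replace (1) by
$$\sup_{f_0\in\mathcal F_p^K}\mathbb E\,d_X^2(\hat f_n,f_0)=\{\kappa A_p+o(1)\}n^{-4/5},$$
where the $o(1)$ term is uniform in $p$ and $K$ (Theorem 4). In particular, (1) holds with $C=5.1$ once $n$ exceeds a universal threshold.

Section 3.2 concerns arbitrary estimators. Theorem 5 is an analogue of Pinsker's theorem: with the same uniformity,
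$$\inf_{\tilde f_n}\sup_{f_0\in\mathcal F_p^K}\mathbb E\,d_{\mathrm H}^2(\tilde f_n,f_0)=\Bigl\{\frac{\rho A_p}4+o(1)\Bigr\}n^{-4/5}.$$
Theorem 6 shows that the MLE misses this constant by a universal factor. Thus the estimator in (1) can be strictly improved in every dimension. Proofs and auxiliary lemmas follow the main text, in sections labelled with an 'S'.

Related work on global rates includes Kim and Samworth (2016), Doss and Wellner (2016), Kur, Dagan and Rakhlin (2019) and, for minimum-distance estimators, Compton and Li (2026). Adaptation is studied by Kim, Guntuboyina and Samworth (2018) and Feng et al. (2021). We use the known univariate $O(n^{-4/5})$ bound as an input. The closest work involving exact constants is the pointwise limit theory of Groeneboom, Jongbloed and Wellner (2001) and Balabdaoui, Rufibach and Wellner (2009), which treats a fixed, locally smooth density. Its scaling suggests our curvature functional, which plays the part of affine surface area in the theory of random polytopes (Schütt, 1994). For decreasing densities, global constants are studied by Groeneboom (1985) and Birgé (1989).

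Several of our tools are borrowed. The combination of rescaling and least favourable priors is in the spirit of Donoho and Johnstone (1998), and the transfer of a minimax constant from white noise follows Nussbaum (1996). The Gaussian criterion in Section 2.3 is familiar from Chatterjee (2014). The duality bound (S3) is suggested by the 'invelope' of Groeneboom, Jongbloed and Wellner (2001).

**Notation:** We write $a\lesssim b$ when $a\le Cb$ with $C$ universal, $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $|I|$ for the length of an interval. For a density $h$ on $\mathbb R$, let $J(h)$ be the interior of $\{h>0\}$. Relations such as $u''\le\nu$, for a measure $\nu$, hold in the sense of distributions, with functions identified with the measures of which they are densities. Inside a fractional power, a second derivative is the almost everywhere derivative. Estimators may be randomised.

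## 2 Radial densities, curvature and white noise

### 2.1 Homothetic log-concave densities

For $p\in\mathbb N$, let $\mathcal H_p$ consist of the densities $h=w_pe^\phi$ on $[0,\infty)$, where $w_p(r):=r^{p-1}$ and $\phi$ is a generator. We also allow $p=\infty$. In that case $w_\infty:=1$ on $\mathbb R$, and a generator is any upper semi-continuous concave function. Thus $\mathcal H_\infty$ is the class of log-concave densities on the line, and it contains every $\mathcal H_p$.

If $X\sim f_0\in\mathcal F_p^K$, then $Z:=\|X\|_K$ has a density $h_0\in\mathcal H_p$, and $X/Z$ is independent of $Z$, with a law depending only on $K$ (Xu and Samworth, 2021, Proposition 3). The bijection $f_0\mapsto h_0$ preserves likelihood ratios and Hellinger distances. Pushing an arbitrary estimate forward by $\|\cdot\|_K$ cannot increase its Hellinger error, and any radial estimate can be lifted without changing its error. Consequently, the risks of interest do not depend on $K$, and are
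$$\mathcal R^X_{n,p}:=\sup_{h_0\in\mathcal H_p}\mathbb E\,d_X^2(\hat h_n,h_0),\qquad \mathcal R^{\mathrm H}_{n,p}:=\sup_{h_0\in\mathcal H_p}\mathbb E\,d_{\mathrm H}^2(\hat h_n,h_0),$$
$$\mathcal R^*_{n,p}:=\inf_{\tilde h_n}\sup_{h_0\in\mathcal H_p}\mathbb E\,d_{\mathrm H}^2(\tilde h_n,h_0).$$
Here $\hat h_n=w_pe^{\hat\phi_n}$ is the MLE over $\mathcal H_p$ based on $Z_1,\dots,Z_n$.

We use three standard properties of the MLE (Xu and Samworth, 2021, Sections 2.3 and 5; Dümbgen and Rufibach, 2009). The function $\hat\phi_n$ maximises $\sum_i\phi(Z_i)-n\int w_pe^\phi$ over all generators. It is piecewise affine on its domain, with finitely many knots. Finally, $d_{\mathrm H}^2(\hat h_n,h_0)\le d_X^2(\hat h_n,h_0)$.

### 2.2 The curvature constant

**Definition:** For $h=w_pe^\phi\in\mathcal H_p$, let $A(h):=\int_{J(h)}h^{1/5}|\phi''|^{2/5}$, and let $A_p:=\sup_{h\in\mathcal H_p}A(h)$.

Write $\varpi:=\int_0^{\pi/2}\cos^{-1/2}x\,dx=2.622\ldots$ for the lemniscate constant.

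**Proposition 1.** *We have $0<A_p\le A_\infty$ for all $p$, and $A_p\to A_\infty$ as $p\to\infty$. Moreover,*
$$A_\infty=(108\varpi^4)^{1/5}=5.51\ldots,\qquad A_1=2^{-4/5}A_\infty.$$
*These two values are attained by densities proportional to $\cos^{3/2}x$, on $[-\pi/2,\pi/2]$ and $[0,\pi/2]$ respectively.*

### 2.3 Two white noise constants

For a compact interval $I$ and a finite measure $\nu$ on $I$, let $\mathcal U(I,\nu)$ be the set of Lipschitz $u:\mathbb R\to\mathbb R$ that vanish outside $I$ and satisfy $u''\le\nu$ on $\mathbb R$. Its elements satisfy $|u'|\le\nu(I)$. It is convex and, by Helly's theorem, compact in the norm $\int|u'|$.

Let $W$ be a two-sided Brownian motion, and put
$$W(u):=-\int u'W,\qquad\Gamma(u):=W(u)-\tfrac12\|u\|^2,\qquad M(I,\nu):=\mathbb E\sup_{u\in\mathcal U(I,\nu)}\Gamma(u).$$
Let $R(I,\nu)$ be the minimax risk, under the loss $\|\hat u-u\|^2$, for estimating $u\in\mathcal U(I,\nu)$ from $dY=u\,dt+dW$.

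**Definition:** Let
$$\kappa:=\sup_{T>0}\frac{M([0,T],1)}T,\qquad\rho:=\sup_{T>0}\frac{R([0,T],1)}T.$$

The next result says that evenly spread curvature is asymptotically least favourable. This is what allows us to dispense with smoothness assumptions.

**Proposition 2.** *Both suprema are limits as $T\to\infty$. For every $I$ and $\nu$,*
$$M(I,\nu)\le\kappa|I|^{3/5}\nu(I)^{2/5},\qquad R(I,\nu)\le\rho|I|^{3/5}\nu(I)^{2/5}.$$

**Proposition 3.** *We have $0.11<\kappa<0.92$ and $0<\rho\le2\kappa$.*

## 3 Exact risk constants when $K$ is known

### 3.1 Worst-case risk of maximum likelihood

**Theorem 4.** *As $n\to\infty$,*
$$\sup_{p\in\mathbb N\cup\{\infty\}}\bigl|n^{4/5}\mathcal R^X_{n,p}-\kappa A_p\bigr|\to0.$$

**Remark:** The asymptotically optimal dimension-free constant in (1) is therefore $\kappa(108\varpi^4)^{1/5}$, which lies between $0.6$ and $5.1$. The dimension may grow arbitrarily fast with $n$.

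### 3.2 Minimax risk

**Theorem 5.** *As $n\to\infty$,*
$$\sup_{p\in\mathbb N\cup\{\infty\}}\Bigl|n^{4/5}\mathcal R^*_{n,p}-\frac{\rho A_p}4\Bigr|\to0.$$

**Theorem 6.** *There are universal constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $p\in\mathbb N\cup\{\infty\}$,*
$$\mathcal R^{\mathrm H}_{n,p}\ge(1+c)\,\mathcal R^*_{n,p}.$$

**Remark:** The reason for Theorem 6 is that the error $\hat\phi_n-\phi_0$ is convex between consecutive knots of $\hat\phi_n$. This known sign can be used to reduce the error. The gain is of order $n^{-4/5}$, because under a nearly least favourable prior a fixed proportion of the true curvature lies away from the estimated knots.

**Remark:** We do not obtain closed forms for $\kappa$, $\rho$ or $A_p$ with $2\le p<\infty$, nor numerical values for $c$ and $n_0$. The estimator constructed for Theorem 5 need not be log-concave, and we make no claim about its computational cost.

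### 3.3 Local bounds

The theorems follow from two local results. By a *model* we mean the image of some $\mathcal H_p$ under an increasing affine change of variable. Generators and MLEs are transformed accordingly, and all risks are unchanged. In both results, $h_n$ belongs to a model $\mathcal H^{(n)}$, and $h_n\to h\in\mathcal H_\infty$ in $L^1$. The sample size $n$ may run along a subsequence.

**Proposition 7.** *Let $\nu_n$ be measures such that $\{\log(f/h_n)\}''\le\nu_n$ on $J(f)\cap J(h_n)$ for every $f\in\mathcal H^{(n)}$. Suppose that $\nu_n$ converges vaguely on $J(h)$ to a Radon measure $\nu$, whose absolutely continuous part has density $q$. Put $A:=\int h^{1/5}q^{2/5}$. Then:*

*(i) $\limsup_n n^{4/5}\mathbb E_{h_n}d_X^2(\hat h_n,h_n)\le\kappa A$.*

*(ii) If $\delta_n\to0$ and $\mathcal N_n:=\{f\in\mathcal H^{(n)}:d_{\mathrm H}(f,h_n)\le\delta_n\}$, then*
$$\limsup_n n^{4/5}\inf_{\tilde h_n}\sup_{f\in\mathcal N_n}\mathbb E_fd_{\mathrm H}^2(\tilde h_n,f)\le\rho A/4.$$

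**Proposition 8.** *Let $D\subset J(h)$ be a non-degenerate compact interval. Suppose that, for large $n$, the generator of $h_n$ satisfies $\phi_n''=-q$ near $D$, where $q$ is positive, continuous and independent of $n$. Put $A_D:=\int_Dh^{1/5}q^{2/5}$. Then, for a universal $c_0>0$:*

*(i) $\liminf_n n^{4/5}\mathbb E_{h_n}d_X^2(\hat h_n,h_n)\ge\kappa A_D$.*

*(ii) $\liminf_n n^{4/5}\inf_{\tilde h_n}\sup_{f\in\mathcal H^{(n)}}\mathbb E_fd_{\mathrm H}^2(\tilde h_n,f)\ge\rho A_D/4$.*

*(iii) $\liminf_n n^{4/5}\sup_{f\in\mathcal H^{(n)}}\mathbb E_fd_{\mathrm H}^2(\hat h_n,f)\ge(\rho+c_0)A_D/4$.*

## S1 Proofs from Section 2

**Proof of Proposition 1.** Let $h\in\mathcal H_\infty$, let $m$ be its largest maximiser, and let $b:=\sup J(h)$. On $(m,b)$, write $y:=h/h(m)=e^{-\psi}$ and $\omega:=(\psi')^{-1/2}$, using right derivatives. Then $y$ decreases strictly from $1$, and $\omega=(y/|y'|)^{1/2}$ is positive and decreasing.

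Let $k(t):=(1-t^{4/3})^{3/4}$. The substitution $t=\cos^{3/2}x$ gives
$$\int_0^1\{tk(t)\}^{-2/3}dt=\frac{3\varpi}2,\qquad\int_0^1k'(t)^2dt=\frac\varpi2.$$
Almost everywhere, $\psi''=-2\omega'(\psi')^{3/2}$, so
$$y^{1/5}(\psi'')^{2/5}=\{-2\omega'k(y)\}^{2/5}\bigl[|y'|\{yk(y)\}^{-2/3}\bigr]^{3/5}.$$
Since $k(1)=0$ and $\int_x^b(-\omega')\le\omega(x)$, Tonelli's theorem and Cauchy–Schwarz give
$$\int_m^b(-\omega')k(y)\le\int_m^b\omega\,|k'(y)y'|=\int_m^by^{1/2}|k'(y)||y'|^{1/2}\le\Bigl(\frac\varpi2\int_m^by\Bigr)^{1/2}.$$
Hölder's inequality now yields
$$\int_m^bh^{1/5}(\psi'')^{2/5}\le\Bigl(\frac{27\varpi^4}4\int_m^bh\Bigr)^{1/5}.$$
The same bound holds to the left of the smallest maximiser, and the interval of maximisers contributes nothing. This bounds $A_1$. It also bounds $A_\infty$, because $x^{1/5}+(1-x)^{1/5}\le2^{4/5}$. Equality for the stated densities follows from $\int_0^{\pi/2}\cos^{3/2}=\varpi/3$.

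For finite $p$, we have $|\phi''|\le|(\log h)''|$, so $A_p\le A_\infty$. A quadratic generator shows that $A_p>0$.

For $p\ge2$, set $t_p:=p^{3/4}$, and define $x_p\in(0,\pi/2)$ by $\frac32\tan x_p=(p-1)/t_p$. Let $\psi_p$ equal $\frac32\log\cos x$ on $[-x_p,\pi/2)$, continued by its tangent to the left and by $-\infty$ to the right. Then $\psi_p(r-t_p)-(p-1)r/t_p$ is a generator. The corresponding density $h^{[p]}\in\mathcal H_p$ satisfies
$$h^{[p]}(t_p+x)\propto\bigl\{(1+x/t_p)_+e^{-x/t_p}\bigr\}^{p-1}e^{\psi_p(x)}.\tag{S1}$$
The first factor is at most one and tends to one. The second decreases to $\cos^{3/2}x\,\mathbb 1_{\{|x|<\pi/2\}}$. Hence these translates converge in $L^1$ to the extremal density. On any compact subinterval of $(-\pi/2,\pi/2)$, their generators eventually have second derivative $-\frac32\sec^2x$. Fatou's lemma gives $A_p\to A_\infty$. $\square$

**Proof of Proposition 2.** By separability and monotone convergence, $M(I,\nu)$ is the supremum of $\mathbb E\max_{\mathcal V}\Gamma$ over finite $\mathcal V\subset\mathcal U(I,\nu)$. Likewise, $R(I,\nu)$ is the supremum of the Bayes risks $r(\Pi)$ over finitely supported priors $\Pi$. This follows from the Kneser–Fan minimax theorem (see Sion, 1958): the $\mathcal U(I,\nu)$-valued estimators form a weakly compact convex set in $L^2$ of Wiener measure, on which each risk is convex and lower semi-continuous.

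Adding functions on adjacent intervals, and taking product priors, shows that $M([0,T],1)$ and $R([0,T],1)$ are superadditive in $T$. They are also non-negative, so Fekete's lemma gives the first claim. The isometry $u\mapsto a^{1/2}u(a\,\cdot)$ multiplies second derivatives by $a^{5/2}$. Thus, for constants $\beta>0$,
$$M([0,T],\beta)\le\kappa T\beta^{2/5},\qquad R([0,T],\beta)\le\rho T\beta^{2/5}.\tag{S2}$$

Now take $I=[0,\ell]$ and $V:=\nu(I)$, which we may assume positive. Fix a finite $\mathcal V\subset\mathcal U(I,\nu)$. For each $s$, let $u_s$ maximise $\Gamma$ over $\{u(\cdot-s):u\in\mathcal V\}$, with ties broken in a fixed order. The average $\bar u:=\ell^{-1}\int_0^Su_s\,ds$ belongs to $\mathcal U([0,S+\ell],V/\ell)$, because the integral of all translates of $\nu$ is $V$ times Lebesgue measure. At each point, only an interval of values of $s$ of length $\ell$ contributes, so $\bar u^2\le\ell^{-1}\int_0^Su_s^2\,ds$. Therefore $\Gamma(\bar u)\ge\ell^{-1}\int_0^S\Gamma(u_s)\,ds$, and
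$$\frac S\ell\,\mathbb E\max_{\mathcal V}\Gamma\le\kappa(S+\ell)(V/\ell)^{2/5}.$$
Letting $S\to\infty$ proves the bound for $M$.

For $R$, place $N$ translates of $\nu$ side by side on $I_N:=[0,N\ell]$. The barycentre of their sum is within $\ell/2$ of the midpoint of $I_N$. Adding an atom of mass at most $V$ at one endpoint therefore gives a measure $\nu_N$ whose barycentre is the midpoint.

Put $\beta:=\nu_N(I_N)/(N\ell)$. The signed measure $\beta\mathbb 1_{I_N}-\nu_N$ annihilates affine functions, so it equals $u_0''$ for a Lipschitz $u_0$ supported in $I_N$. Hence $\mathcal U(I_N,\nu_N)+u_0=\mathcal U(I_N,\beta)$. Translating the parameter set does not change the minimax risk. Product priors and (S2) now give
$$NR(I,\nu)\le R(I_N,\nu_N)\le\rho N\ell\Bigl\{\frac{(N+1)V}{N\ell}\Bigr\}^{2/5}.$$
Divide by $N$ and let $N\to\infty$. $\square$

**Proof of Proposition 3.** Call $(P,\xi)$ a *dual pair* on $[0,T]$ if $P\ge0$ is continuously differentiable, $\xi\in L^2[0,T]$, and $P'(t)-W(t)+\int_0^t\xi$ is constant. For $u\in\mathcal U([0,T],\nu)$, integration by parts gives $W(u)=\int P\,u''(dt)+\int u\xi$. Consequently,
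$$\Gamma(u)\le\int P\,d\nu+\frac12\int_0^T\xi^2.\tag{S3}$$

To construct such a pair, divide $\mathbb R$ into cells $I_j:=[(j-1)\ell,j\ell]$. On each cell, let $\xi_0$ be the projection of $dW$ onto affine functions, so that $\mathbb E\int_{I_j}\xi_0^2=2$. Define $Q$ by $Q(0)=0$ and $Q'(t)=W(t)-\int_0^t\xi_0$. Both $Q$ and $Q'$ vanish at the grid points. The restrictions of $Q$ to the cells are independent copies of a centred Gaussian process, and are independent of $\xi_0$. For $s\in[0,1]$,
$$\mathbb EQ'(s\ell)^2=\ell\{s(1-s)-3s^2(1-s)^2\},$$
so $\mathbb E\int_{I_j}Q'^2=\ell^2/15$. Let $m_j:=\max_{I_j}(-Q)\ge0$. Since $m_j+\max_{I_j}Q\le\frac12\int_{I_j}|Q'|$, symmetry and Cauchy–Schwarz give $2\mathbb Em_j^2\le\ell^3/60$.

Let $S$ be cubic on each cell, with $S(j\ell)=m_j\vee m_{j+1}$ and $S'(j\ell)=0$. It is monotone on each cell, so $Q+S\ge0$. Moreover, $\mathbb ES(t)\le(\ell^3/60)^{1/2}$, and
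$$\mathbb E\int_{I_j}S''^2\le12\ell^{-3}\,\mathbb E(m_{j+1}-m_{j-1})^2\le1/5.$$
Thus $(P_\ell,\xi_\ell):=(Q+S,\xi_0-S'')$ is a dual pair, and (S3) gives $\kappa\le1.1/\ell+(\ell^3/60)^{1/2}$. At $\ell=2$, this is less than $0.92$. For later use, periodicity in law and Brownian scaling also give, uniformly in $t$,
$$\mathbb EP_\ell(t)^2\lesssim\ell^3,\qquad\mathbb EP_\ell'(t)^2\lesssim\ell,\qquad\mathbb E\xi_\ell(t)^2\lesssim1/\ell.\tag{S4}$$

For the lower bounds, take $u_1:=\frac12\min(t,2-t)^2$ and $u_2:=\frac12t(t-2)$ on $[0,2]$. Both belong to $\mathcal U([0,2],1)$, so a two-point prior gives $\rho>0$. We have $\|u_1-u_2\|^2=2/3$ and $\|u_1\|^2+\|u_2\|^2=11/30$. Choosing between them by the sign of $W(u_1-u_2)$ gives $2\kappa\ge(3\pi)^{-1/2}-11/120>0.22$.

Finally, for $v\in\mathcal U([0,T],1)$, define
$$\mu_v:=\mathbb 1_{[0,T]}-v'',$$
a non-negative measure of mass $T$. Let $\hat v$ be the white noise MLE over $\mathcal U([0,T],1)$. When the signal is $v$, the error $u:=\hat v-v$ maximises $\Gamma$ over $\mathcal U([0,T],\mu_v)$. Comparison with $tu$ as $t\uparrow1$ gives $W(u)\ge\|u\|^2$, so
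$$\mathbb E\|\hat v-v\|^2\le2M([0,T],\mu_v).\tag{S5}$$
By Proposition 2, the right-hand side is at most $2\kappa T$. $\square$

## S2 Proofs from Section 3

Write $\Lambda_n:=nd_X^2$ for the maximised log-likelihood ratio. When the sample has density $f$, put
$$L_n(u):=\sum_{i=1}^nu(Z_i)-n\int(e^u-1)f.$$

**Proof of Theorems 4, 5 and 6.** It suffices to consider subsequences along which $p=p_n$ is constant or tends to infinity. Let $A_*:=\lim A_{p_n}$, which is positive by Proposition 1.

*Lower bounds.* For constant finite $p$, take $w_pe^\phi\in\mathcal H_p$ and a smooth density $\varrho$ supported in $[0,1]$. Define
$$\phi_\epsilon(r):=\int\phi(r+\epsilon s)\varrho(s)\,ds-\epsilon r^2.$$
This is a generator, and it is smooth with negative second derivative in the interior of its domain. We have $\phi_\epsilon\le\phi$. As $\epsilon\downarrow0$, both $\phi_\epsilon\to\phi$ and $\liminf|\phi_\epsilon''|\ge|\phi''|$ hold almost everywhere on the domain of $\phi$. After normalising, Fatou's lemma shows that Proposition 8 applies with $A_D$ arbitrarily close to $A_p$.

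When $p_n\to\infty$, use the translates in (S1) instead. When $p_n=\infty$, use their limit. In all cases, the lower limits of $n^{4/5}\mathcal R^X_{n,p_n}$, $n^{4/5}\mathcal R^*_{n,p_n}$ and $n^{4/5}\mathcal R^{\mathrm H}_{n,p_n}$ are at least $\kappa A_*$, $\rho A_*/4$ and $(\rho+c_0)A_*/4$ respectively.

*Compactness.* We claim that any sequence $h_n\in\mathcal H_{p_n}$ has a subsequence that, after affine changes of variable, satisfies the hypotheses of Proposition 7 with $A\le A_*$.

If $p_n\to\infty$ or $p_n=\infty$, standardise $h_n$, apply Lemma S1, and take $\nu_n:=-(\log h_n)''$. Locally uniform convergence of concave functions implies vague convergence of their second derivatives, so $A\le A_\infty$.

If $p$ is constant and finite, rescale to unit variance. For $0<s<r$, we have $h_n(s)\ge(s/r)^{p-1}h_n(r)$, and hence $h_n(r)\le p/r$. By Lemma S1, the value of $h_n$ at its mean is bounded away from zero, so the means are bounded. Thus a subsequence converges without translation. The same inequality shows that the support of the limit $h$ starts at $0$. The generators $\phi_n$ converge locally uniformly on $J(h)$, so $h\in\mathcal H_p$. Taking $\nu_n:=-\phi_n''$ gives $A=A(h)\le A_p$.

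*Upper bounds.* Applying the claim and Proposition 7(i) to nearly least favourable densities completes the proof of Theorem 4.

For Theorem 5, put $\delta_n:=1/\log n$, and compute the estimator of Lemma S2(iii) from the first $m:=\lceil n^{1/2}\rceil$ observations. Round it, with Hellinger error at most $\delta_n/2$, to an element $h_*$ of a fixed countable dense subset of $\mathcal H_p$. The true density is within $\delta_n$ of $h_*$, except with probability $O(m^{-12/5}\delta_n^{-6})=o(n^{-4/5})$. Apply to the remaining observations a nearly minimax estimator for this ball.

Since $d_{\mathrm H}^2\le2$, it follows that $\mathcal R^*_{n,p}$ is at most $o(n^{-4/5})$ plus the supremum over $h_*$ of these local minimax risks, at sample size $n-m$. The claim and Proposition 7(ii) bound this by $\{\rho A_*/4+o(1)\}n^{-4/5}$. This proves Theorem 5, and Theorem 6 follows with $c:=c_0/(2\rho)$. $\square$

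**Proof of Proposition 7.** We may assume that $A<\infty$. Fix $\epsilon>0$, and choose $[a,b]\subset J(h)$ with $h$-probability greater than $1-\epsilon$. Divide it into equal intervals $I_1,\dots,I_k$, and let $I_0$ and $I_{k+1}$ be the remaining half-lines. By shifting $[a,b]$ slightly, we may assume that no endpoint is an atom of $\nu$, for any $k$.

The step function equal to $\nu(I_j)/|I_j|$ on $I_j$ converges to $q$ almost everywhere on $[a,b]$ as $k\to\infty$. It is bounded in $L^1$, so its $2/5$-th power is uniformly integrable. We can therefore choose $k$ large, and then $\gamma>0$ small, so that
$$\sum_{j=1}^k\overline h_j^{\,4/5}\underline h_j^{-3/5}|I_j^\gamma|^{3/5}\nu(I_j^\gamma)^{2/5}\le A+\epsilon.\tag{S6}$$
Here $I_j^\gamma$ is the closed $\gamma$-neighbourhood of $I_j$, and $\overline h_j$ and $\underline h_j$ are the maximum and minimum of $h$ on it. We also arrange that $I_0^\gamma$ and $I_{k+1}^\gamma$ each have $h$-probability less than $\epsilon$, and that $[a-\gamma,b+\gamma]$ lies in the interior of a compact interval $D\subset J(h)$.

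(i) Fix a small $\eta>0$. By Lemma S1, there is $\delta>0$ such that $|\log(f/h)|\le\eta/2$ on $D$ whenever $f\in\mathcal H_\infty$ and $d_{\mathrm H}(f,h)\le2\delta^{1/2}$.

Let $\mathcal E_n$ be the event that $\Lambda_n\le\delta n$ and that at least two observations lie on each side of $[a-\gamma,b+\gamma]$. The second requirement fails with exponentially small probability, so Lemma S2(ii) gives $\mathbb E(\Lambda_n\mathbb 1_{\mathcal E_n^c})=O(1)$. For large $n$, the function $\hat g:=\log(\hat h_n/h_n)$ satisfies $\sup_D|\hat g|\le\eta$ on $\mathcal E_n$.

Let $\chi_j$ be the convolution of $\mathbb 1_{I_j}$ with a fixed smooth density supported in $[-\gamma,\gamma]$. Then $\Lambda_n=\sum_{j=0}^{k+1}\Lambda_n(\chi_j)$, where
$$\Lambda_n(\chi):=\sum_i(\chi\hat g)(Z_i)-n\int\chi(\hat h_n-h_n).$$

*The two tails.* Let $I$ be a half-line containing $N\ge2$ observations, and write $\alpha:=\int_Ih_n$ and $\hat\alpha:=\int_I\hat h_n$. Conditioning on $I$ preserves log-concavity. Hence, if $\Lambda_N^*$ is the statistic of Lemma S2 for the observations in $I$,
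$$\Lambda_n(\mathbb 1_I)\le\Lambda_N^*+N\log\frac{\hat\alpha}\alpha-n(\hat\alpha-\alpha)\le\Lambda_N^*+\frac{(N-n\alpha)^2}{n\alpha}.$$
The second step maximises over $\hat\alpha$ and uses $\log x\le x-1$. The final expression is non-negative, and its expectation over $\{N\ge2\}$ is at most $C_0(n\alpha)^{1/5}+1$. Each of $\chi_0$ and $\chi_{k+1}$ is an average of indicators of half-lines with $\alpha<\epsilon$. Each therefore contributes at most $C_0(n\epsilon)^{1/5}+1$ to $\mathbb E(\Lambda_n\mathbb 1_{\mathcal E_n})$.

*The interior terms.* For $1\le j\le k$, convexity gives $e^{\chi_j\hat g}-1\le\chi_j(e^{\hat g}-1)$, so $\Lambda_n(\chi_j)\le L_n(\chi_j\hat g)$. By Lemma S3, on $\mathcal E_n$ the function $\chi_j\hat g$ belongs to a deterministic set
$$\mathcal V:=\{u\in\mathcal U(I_j^\gamma,\nu'):|u|\le\eta\},\qquad\nu'(I_j^\gamma)\le\nu(I_j^\gamma)+C'\eta^{1/2}+o(1),$$
where $C'$ does not depend on $n$ or $\eta$.

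Let $H_n$ and $\mathbb H_n$ be the true and empirical distribution functions. By Komlós, Major and Tusnády (1975), there is a coupling with a Brownian bridge $\mathbb B$ such that
$$\mathbb E\sup_x\bigl|n(\mathbb H_n-H_n)(x)-n^{1/2}\mathbb B(H_n(x))\bigr|\lesssim\log n.$$
For $u\in\mathcal V$, we have $\int|u'|=O(1)$ and $e^u-1-u\ge e^{-\eta}u^2/2$. Put $G(u):=-n^{1/2}\int u'\,\mathbb B(H_n)$, $\lambda:=ne^{-\eta}\min_{I_j^\gamma}h_n$ and $\sigma^2:=n\max_{I_j^\gamma}h_n$. Integration by parts gives
$$\mathbb E\sup_{\mathcal V}L_n\le\mathbb E\sup_{u\in\mathcal V}\{G(u)-\lambda\|u\|^2/2\}+O(\log n).$$

The process $G$ is linear, with $\operatorname{Var}G(u)\le\sigma^2\|u\|^2$ on the span of $\mathcal V$. On any finite family, $\sigma W$ therefore has the law of $G$ plus an independent centred Gaussian vector. By Jensen's inequality, replacing $G$ by $\sigma W$ can only increase the expected supremum. Rescaling $u$ by $\sigma/\lambda$ and applying Proposition 2 bounds the result by
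$$\frac{\sigma^2}\lambda M\Bigl(I_j^\gamma,\frac\lambda\sigma\nu'\Bigr)\le\kappa\,\sigma^{8/5}\lambda^{-3/5}|I_j^\gamma|^{3/5}\nu'(I_j^\gamma)^{2/5}.$$
Sum over $j$, let $n\to\infty$, and then let $\eta\downarrow0$. By (S6),
$$\limsup_n n^{-1/5}\mathbb E\Lambda_n\le\kappa(A+\epsilon)+2C_0\epsilon^{1/5}.$$
Since $\epsilon$ is arbitrary, (i) follows.

(ii) All error terms below are uniform over $f\in\mathcal N_n$. For an interval $I$, let $N_I$ be the number of observations in $I$, and let $f_I$ be $f$ conditioned on $I$. We first construct an estimator $\check s$ of $f^{1/2}$. For $I\in\{I_0,I_{k+1},D\}$, the function $(N_If_I/n)^{1/2}$ is within $O_P(n^{-1/2})$ of $f^{1/2}$ in $L^2(I)$, so it suffices to estimate these three functions.

On $I\in\{I_0,I_{k+1}\}$, set $\check s:=(N_I\hat f_I/n)^{1/2}$, where $\hat f_I$ is the ordinary log-concave MLE from the observations in $I$. Set $\check s:=0$ there if $N_I<2$. By Lemma S2(i), the expected squared error is at most $\{C_0\epsilon^{1/5}+o(1)\}n^{-4/5}$.

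By Lemma S1 and concavity, the densities $f_D$ are eventually uniformly Lipschitz and bounded away from zero on $D$. For such a class, Nussbaum (1996, Theorem 1.1) proves that a sample of size $N$ is asymptotically equivalent to
$$dY=2f_D^{1/2}dx+N^{-1/2}dW,\qquad x\in D.$$
Thus a randomisation, not depending on $f$, converts the sample into a process whose law is within $o(1)$ of this one in total variation, uniformly over the class. We apply it conditionally on $N=N_D$, and for now treat the white noise model as exact.

Let $s_n:=(h_n)_D^{1/2}$ and $g:=\log(f_D/s_n^2)$. Then $g''\le\nu_n$ and $\sup_D|g|\to0$. Choose smooth $\tilde\chi_j$ with $\mathbb 1_{I_j}\le\tilde\chi_j\le\mathbb 1_{I_j^\gamma}$. With $W'$ an independent Brownian motion,
$$\tilde\chi_j(dY-2s_n\,dx)+N^{-1/2}(1-\tilde\chi_j^2)^{1/2}dW'$$
is a white noise observation, at level $N^{-1/2}$, of $u_j:=2\tilde\chi_js_n(e^{g/2}-1)$.

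The functions $\tilde\chi_js_n$ are uniformly Lipschitz, and their second derivatives have uniformly bounded total variation norm. This is because the concave functions $\log h_n$ converge uniformly near $D$. Writing $\alpha:=\int_Dh$, Lemma S3 places $u_j$ in a known set $\mathcal U(I_j^\gamma,\nu')$ with
$$\nu'(I_j^\gamma)\le(\overline h_j/\alpha)^{1/2}\nu(I_j^\gamma)+o(1).$$
By Proposition 2, a minimax estimator $\hat u_j$ for this set has risk at most
$$N^{-1}R(I_j^\gamma,N^{1/2}\nu')\le\rho N^{-4/5}|I_j^\gamma|^{3/5}\nu'(I_j^\gamma)^{2/5}.$$
Set $\check s:=(N/n)^{1/2}(s_n+\hat u_j/2)$ on $I_j$.

We have $\mathbb EN^{1/5}\le\{1+o(1)\}(n\alpha)^{1/5}$. Neither the total variation error nor the $O_P(n^{-1/2})$ terms affect the limit of a truncated risk. Hence (S6) gives, for each fixed $\tau>0$,
$$\limsup_n\sup_{f\in\mathcal N_n}\mathbb E_f\bigl(n^{4/5}\|\check s-f^{1/2}\|^2\wedge\tau\bigr)\le\frac\rho4(A+\epsilon)+2C_0\epsilon^{1/5}.\tag{S7}$$

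It remains to remove the truncation. Let $\bar h$ be the estimator of Lemma S2(iii), and put $\Xi:=n^{4/5}d_{\mathrm H}^2(\bar h,f)$, so that $\mathbb E\Xi^2\lesssim1$. Let $s$ be the $L^2$ projection of $\check s$ onto the closed convex set of non-negative functions on the sample space that lie within $\tau^{1/2}n^{-2/5}/2$ of $\bar h^{1/2}$.

If $\Xi\le\tau/4$, this set contains $f^{1/2}$, so $n^{4/5}\|s-f^{1/2}\|^2$ is at most the truncated loss in (S7). Otherwise it is at most $4\Xi$, which contributes $O(1/\tau)$ in expectation. Finally, $\|s\|\to1$ uniformly, and the density $\tilde h_n:=s^2/\|s\|^2$ satisfies
$$\|s-f^{1/2}\|^2=(\|s\|-1)^2+\|s\|\,d_{\mathrm H}^2(\tilde h_n,f).$$
Letting $\tau\to\infty$ and $\epsilon\downarrow0$ proves (ii). $\square$

**Proof of Proposition 8.** Fix $T>0$ and a finite set $\mathcal V\subset\mathcal U([0,T],1)$ containing $0$. Starting from the left endpoint of $D$, lay down as many consecutive blocks
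$$B=[y_B,y_B+T\ell_B],\qquad\ell_B:=\{nh(y_B)q(y_B)^2\}^{-1/5},$$
as fit in $D$. By convergence of Riemann sums, their number $N_n$ satisfies $TN_n\sim n^{1/5}A_D$. We call $t=(x-y_B)/\ell_B$ the *block coordinate*.

Choose $\epsilon_n\to0$ such that $q\ge(1-\epsilon_n)q(y_B)$ on every block $B$. For $v\in\mathcal V$, set
$$u_{B,v}(x):=(1-\epsilon_n)q(y_B)\ell_B^2\,v(t),$$
and note that $q(y_B)\ell_B^2=\{nh(y_B)\ell_B\}^{-1/2}$. Any sum $\theta=\sum_Bu_{B,v_B}$ satisfies $\theta''\le q\mathbb 1_D$. Hence $\phi_n+\theta$ is concave. It agrees with $\phi_n$ to the left of $D$, so it is decreasing whenever $\phi_n$ is. It is therefore a generator.

Suppose that the sample has a density $f=f_n$ with $f/h\to1$ uniformly on $D$. Along any sequence of blocks,
$$\|u_{B,v}\|_\infty=O(n^{-2/5}),\qquad\int|u_{B,v}|f=O(n^{-3/5}),\qquad n\int u_{B,v}u_{B,v'}f\to\int vv'.$$
The Lindeberg central limit theorem and a Taylor expansion give
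$$\bigl(L_n(u_{B,v})\bigr)_{v\in\mathcal V}\xrightarrow{d}\bigl(\Gamma(v)\bigr)_{v\in\mathcal V}.\tag{S8}$$
Since the sequences of blocks and densities are arbitrary, the bounds deduced from (S8) below are uniform over them.

(i) The maximising property of $\hat\phi_n$ gives $\Lambda_n\ge\sum_B\max_{v\in\mathcal V}L_n(u_{B,v})$. Each maximum is non-negative. By (S8) and Fatou's lemma, $\mathbb E\Lambda_n\ge N_n\{\mathbb E\max_{\mathcal V}\Gamma-o(1)\}$. Now take the supremum over $\mathcal V$ and $T$.

(ii) Draw the $v_B$ independently from a prior $\Pi$ on $\mathcal V$, and sample from $h_\theta:=h_ne^\theta/\int h_ne^\theta\in\mathcal H^{(n)}$. From now on, expectations include this prior. For any $L^2$-valued estimator $\tilde s$, define its rescaled errors by
$$e_B(t):=2(n\ell_B)^{1/2}(\tilde s-h_\theta^{1/2})(y_B+\ell_Bt),\qquad t\in[0,T].$$
Then $\sum_B\int e_B^2\le4n\|\tilde s-h_\theta^{1/2}\|^2$. We claim that, uniformly over estimators,
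$$\mathbb E\sum_B\int_0^Te_B^2\ge N_n\{r(\Pi)-o(1)\}.\tag{S9}$$

Fix $B$ and reveal all $v_{B'}$ with $B'\ne B$, which can only lower the Bayes risk. Let $f$ be $h_\theta$ with $v_B$ replaced by $0$. When $v_B=v$, the normalising factor $\int e^{u_{B,v}}f$ is $1+O(n^{-3/5})$. Hence $2(n\ell_B)^{1/2}(h_\theta^{1/2}-f^{1/2})$ converges uniformly to $v$ in the block coordinate. Also, the sample likelihood ratio $z_v$ of $h_\theta$ to $f$ satisfies $\log z_v=L_n(u_{B,v})+o(1)$.

By the formula for the posterior variance, the conditional Bayes risk is
$$\mathbb E_f\,\frac{\sum_{v\ne v'}\Pi(v)\Pi(v')z_vz_{v'}\{\|v-v'\|^2+o(1)\}}{2\sum_v\Pi(v)z_v}.$$
The same formula with $z_v=e^{\Gamma(v)}$, and without the $o(1)$ term, gives $r(\Pi)$. Thus (S8) and Fatou's lemma prove (S9). Taking the supremum over $\Pi$, $\mathcal V$ and $T$ proves (ii).

(iii) Take $T\ge T_0$ and $r(\Pi)\ge\rho T/2$, as in Lemma S4. Every constant chosen below is universal; in particular, none depends on $T$ or $\Pi$.

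Let $e_B$ be the rescaled errors of $\hat h_n^{1/2}$. We shall take $c_0\le\rho$, so we need only consider those $n$ for which
$$\mathbb E\sum_B\int e_B^2\le5\rho TN_n.\tag{S10}$$
Let $\hat g:=\log(\hat h_n/h_\theta)$. By Lemmas S1 and S2(i), there is $\eta_n\to0$ such that $\mathcal E_n:=\{\sup_D|\hat g|\le\eta_n\}$ has probability tending to one. Define
$$G_B(t):=\{nh(y_B)\ell_B\}^{1/2}\hat g(y_B+\ell_Bt).$$
On $\mathcal E_n$, we have $e_B=\{1+o(1)\}G_B$ uniformly. Moreover, on $(0,T)$,
$$G_B''\le\mu_B:=(1-\epsilon_n)\mu_{v_B}+\Bigl\{\frac{q(y_B+\ell_Bt)}{q(y_B)}-(1-\epsilon_n)\Bigr\}dt,\tag{S11}$$
with equality away from the knots of $\hat\phi_n$. The expression in braces is non-negative and uniformly $o(1)$.

*Step 1: a fixed proportion of the curvature lies away from the knots.* Call $(B,k)$ *good* if $k\in\mathcal G(v_B)$, in the notation of Lemma S4. The expected number of good pairs is at least $c_1TN_n$. Call a good pair *tame* if
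$$\int_{k-3}^{k+3}e_B^2\le350\rho/c_1.$$
These intervals overlap at most seven times. By (S10), the expected number of good pairs that are not tame is at most $c_1TN_n/10$.

For a tame pair, on $\mathcal E_n$ and for large $n$, (S11) expresses $G_B$ on $[k-3,k+3]$ as a concave function plus a function bounded by $12/c_1$. The $L^2$ norm of a concave function controls its absolute value on any interior subinterval. Hence $|G_B|\le C_1$ on $[k-2,k+2]$, for a universal $C_1$.

Let $a,s\in(0,1/2)$, with $1/s$ an odd integer. The intervals $[z-s/2,z+s/2)$, for $z\in s\mathbb Z$, subdivide each $[k-\frac12,k+\frac12)$. For each good pair, choose one of these subintervals, depending only on $v_B$ and $k$, with $\mu_{v_B}$-mass at least $c_1s$. Write $z$ for its centre.

Let $\Delta_y(t):=(a-|t-y|)_+$, regarded as a function of $x$ through the block coordinate, and put
$$\mathbb G(\Delta):=\{nh(y_B)\ell_B\}^{-1/2}\Bigl\{\sum_i\Delta(Z_i)-n\int\Delta h_\theta\Bigr\}.$$
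Suppose that $\hat\phi_n$ has a knot at block coordinate $y$, with $|y-z|\le s$. Then $\hat\phi_n-\delta\Delta_y$ is a generator for small $\delta>0$. Differentiating the likelihood criterion, as in Dümbgen and Rufibach (2009), gives $\sum_i\Delta_y(Z_i)\ge n\int\Delta_y\hat h_n$. If the pair is tame and $\mathcal E_n$ occurs, then $\hat h_n\ge(1+\hat g)h_\theta$ and $\int\Delta_y(t)\,dt=a^2$ imply, for large $n$, that
$$\mathbb G(\Delta_y)\ge-2C_1a^2.\tag{S12}$$

Conditionally on $\theta$, the variable $\mathbb G(\Delta_z)$ converges in distribution to $N(0,2a^3/3)$. Fix $a$ so small that its probability of being below $-3C_1a^2$ eventually exceeds $0.4$. Next, again conditionally on $\theta$,
$$\mathbb E\sup_{|y-z|\le s}|\mathbb G(\Delta_y)-\mathbb G(\Delta_z)|\le\int_{z-s}^{z+s}\mathbb E|\mathbb G(\partial_y\Delta_y)|\,dy\le2s(2a)^{1/2}\{1+o(1)\}.$$
Fix $s$ so small that this supremum exceeds $C_1a^2$ with probability less than $0.1$.

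For each good pair, therefore, (S12) fails for every $y\in[z-s,z+s]$ with conditional probability at least $1/4$. Now discard the pairs that are not tame, and the event $\mathcal E_n^c$. For large $n$, the expected number of good pairs for which $\mathcal E_n$ occurs and $[z-s,z+s]$ contains no knot is at least
$$\{1/4-1/10-o(1)\}c_1TN_n\ge c_1TN_n/10.$$

*Step 2: correcting the MLE.* Fix a smooth $\omega$ with $\mathbb 1_{[-1/2,1/2]}\le\omega\le\mathbb 1_{[-1,1]}$. Let
$$\zeta_B(t):=\sum_z\omega\bigl((t-z)/s\bigr),$$
where the sum is over all $z\in s\mathbb Z$ such that $[z-s,z+s]\subset(0,T)$ and $\hat\phi_n$ is finite and affine on the corresponding interval. This function can be computed without knowing $\theta$. Also $|\zeta_B''|\le C_2$, for a universal $C_2$.

On $\mathcal E_n$, the equality case of (S11) gives
$$\int G_B\zeta_B''=\int\zeta_B\,d\mu_B\ge(1-\epsilon_n)\int\zeta_B\,d\mu_{v_B}.$$
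By (S10) and Cauchy–Schwarz, replacing $G_B$ by $e_B$ on $\mathcal E_n$, and then including $\mathcal E_n^c$, changes the expected sum over $B$ by $o(TN_n)$. Step 1 therefore gives
$$\mathbb E\sum_B\int e_B\zeta_B''\ge\{c_2-o(1)\}TN_n,\qquad c_2:=c_1^2s/10.$$

Put $\beta:=c_2/C_2^2$. On each block, subtract $\frac12\beta(n\ell_B)^{-1/2}\zeta_B''(t)$ from $\hat h_n^{1/2}$. The resulting estimator has rescaled errors $e_B-\beta\zeta_B''$. Applying (S9) to it and expanding the square yields
$$N_n\{r(\Pi)-o(1)\}\le4n\,\mathbb Ed_{\mathrm H}^2(\hat h_n,h_\theta)-\{c_2^2/C_2^2-o(1)\}TN_n.$$
By Proposition 2, we can take $r(\Pi)/T$ arbitrarily close to $\rho$ with $T\ge T_0$. This proves (iii), with $c_0:=\min(\rho,c_2^2/C_2^2)$. $\square$

## S3 Auxiliary lemmas

The first lemma collects standard facts. They follow from the uniform boundedness of standardised log-concave densities, Cule and Samworth (2010, Proposition 2) and Rockafellar (1970, Theorem 10.8).

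**Lemma S1.** *The densities in $\mathcal H_\infty$ with mean $0$ and variance $1$ form a compact subset of $L^1$, and their values at $0$ are bounded away from zero. If $f_n,h\in\mathcal H_\infty$ and $f_n\to h$ in $L^1$, then $\log f_n\to\log h$ locally uniformly on $J(h)$.*

For a sample of size $m\ge2$ from $h\in\mathcal H_\infty$, let
$$\Lambda_m^*:=\sup_{f\in\mathcal H_\infty}\sum_{i=1}^m\log\frac{f(Z_i)}{h(Z_i)}.$$
In every model, $0\le\Lambda_m\le\Lambda_m^*$.

**Lemma S2.** *The following bounds are uniform in $h$.*

*(i) There is a universal $C_0$ such that $\mathbb E\Lambda_m^*\le C_0m^{1/5}$.*

*(ii) For fixed $\delta>0$, we have $\mathbb E(\Lambda_n^*\mathbb 1_{\{\Lambda_n^*>\delta n\}})=O(1)$.*

*(iii) In any model and for $n\ge10$, there is an estimator $\bar h$, with values in the model, such that $\mathbb P_h\{n^{4/5}d_{\mathrm H}^2(\bar h,h)>x\}\lesssim x^{-3}$ for all $x>0$ and all $h$ in the model.*

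**Proof.** By affine invariance, assume that $\sup h=h(0)=1$. Concavity and Jensen's inequality give $f(z)f(z')\le|z-z'|^{-2}$ for $f\in\mathcal H_\infty$. Hence, with $Z_{m+1}:=Z_1$,
$$\Lambda_m^*\le\sum_{i=1}^m\log\frac1{|Z_{i+1}-Z_i|\,h(Z_i)}.$$
We have $\mathbb P(|Z_2-Z_1|\le t)\le2t$ and $\mathbb Eh(Z_1)^{-1/2}\le\int h(x/2)\,dx=2$. It follows that $\mathbb E(\Lambda_m^*)^2\lesssim m^2$.

(i) For large $m$, this is the $d_X^2$ form of Kim and Samworth (2016, Theorem 5), stated in Feng et al. (2021, equation (2) and Theorem S2). The second moment bound covers the remaining $m$.

(ii) Fix $m\ge2$ with $C_0m^{-4/5}\le\delta/2$, and split the sample into batches of sizes between $m$ and $2m$. Then $\Lambda_n^*$ is at most the sum $S$ of the independent batch statistics. Since $\mathbb ES\le\delta n/2$ and $\operatorname{Var}S\lesssim mn$,
$$\mathbb E(S\mathbb 1_{\{S>\delta n\}})\le\frac{4\operatorname{Var}S}{\delta n}\lesssim\frac m\delta.$$

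(iii) We use the metric median device; see Hsu and Sabato (2016). Compute the MLE on five disjoint subsamples of size $\lfloor n/5\rfloor$. Select the estimate that is the centre of the smallest Hellinger ball containing three of the five. If three estimates lie within $t$ of $h$, then the selected one lies within $3t$. By (i), Markov's inequality and independence, this condition fails with probability $\lesssim(n^{-4/5}t^{-2})^3$. $\square$

The next lemma shows that multiplying by a cut-off adds little curvature.

**Lemma S3.** *Let $\nu$ be a finite measure on a compact interval $D$. Let $\chi\ge0$ be Lipschitz and supported in a compact interval $I$ in the interior of $D$, with $\chi''$ a finite signed measure. Suppose that $0<\eta^{1/2}<1\wedge\operatorname{dist}(I,D^c)$. Then there is a measure $\nu'$ on $I$, with*
$$\nu'(I)\le\int\chi\,d\nu+C'\eta^{1/2},$$
*such that $\chi g$ and $2\chi(e^{g/2}-1)$ belong to $\mathcal U(I,\nu')$ for every continuous $g$ with $|g|\le\eta$ and $g''\le\nu$ in the interior of $D$. Here $C'$ depends only on upper bounds for $|D|$, $\nu(D)$, $\|\chi'\|_\infty$ and $|\chi''|(\mathbb R)$.*

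**Proof.** Put $d:=\eta^{1/2}$. For almost every $x\in I$, Taylor's formula gives
$$g(x\pm d)\le g(x)\pm d\,g'(x)+d\,\nu([x-d,x+d]).$$
Hence $|g'(x)|\le m(x):=2d+\nu([x-d,x+d])$. We have $m\le2+\nu(D)$ and $\int_Im\le2d\{|D|+\nu(D)\}$.

For either $s=g$ or $s=2(e^{g/2}-1)$, it follows that $|s|\le2\eta$, $|s'|\le2m$ and $s''\le e^{\eta/2}(\nu+m^2)$ on $I$. By the product rule, we may take
$$\nu':=e^{\eta/2}\chi\,(\nu+m^2)+4|\chi'|m+2\eta|\chi''|.\qquad\square$$

The final lemma shows that a nearly least favourable prior cannot concentrate its curvature on a sparse set.

**Lemma S4.** *There are universal $c_1\in(0,1)$ and $T_0$ with the following property. For $v\in\mathcal U([0,T],1)$, let $\mathcal G(v)$ be the set of integers $k$ such that*
$$[k-3,k+3]\subset(0,T),\qquad\mu_v([k-\tfrac12,k+\tfrac12))\ge c_1,\qquad\mu_v([k-3,k+3])\le1/c_1.$$
*If $T\ge T_0$ and $\Pi$ is a finitely supported prior with $r(\Pi)\ge\rho T/2$, then $\mathbb E_\Pi\#\mathcal G(v)\ge c_1T$.*

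**Proof.** Fix $v$ and $b\ge1$. For $0\le j\le\lceil T/b\rceil$, let
$$B_j:=[(j-1)b,(j+1)b],\qquad\ell_j:=b\wedge\{b/\mu_v(B_j)\}^{2/5}.$$
Choose smooth $\chi_j\ge0$, supported in $B_j$ and summing to one on $[0,T]$, with $|\chi_j'|\lesssim b^{-1}$ and $|\chi_j''|\lesssim b^{-2}$. The dual pairs from the proof of Proposition 3 combine into the dual pair
$$P:=\sum_j\chi_jP_{\ell_j},\qquad\xi:=\sum_j\bigl(\chi_j\xi_{\ell_j}-2\chi_j'P_{\ell_j}'-\chi_j''P_{\ell_j}\bigr).$$
By (S3), (S4) and $\ell_j\le b$,
$$M([0,T],\mu_v)\lesssim\sum_j\Bigl\{\frac b{\ell_j}+\ell_j^{3/2}\mu_v(B_j)\Bigr\}\lesssim\frac Tb+1+b^{3/5}\sum_j\mu_v(B_j)^{2/5}.$$

By (S5), the prior expectation of the left-hand side is at least $\rho T/4$. Write $\mu_k:=\mu_v([k-\frac12,k+\frac12))$. Taking $b$ to be a large universal constant, and using subadditivity of $x\mapsto x^{2/5}$, we obtain
$$\mathbb E_\Pi\sum_k\mu_k^{2/5}\ge c'T$$
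for all large $T$, where $c'>0$ is universal.

The indices with $\mu_k<c_1$ contribute at most $(T+2)c_1^{2/5}$ to this sum. Of the others, at most $8$ violate the first condition defining $\mathcal G(v)$, and at most $7c_1T$ violate the third. Since $\sum_k\mu_k=T$, the inequalities of Hölder and Jensen give
$$c'T\le(T+2)c_1^{2/5}+\bigl\{\mathbb E_\Pi\#\mathcal G(v)+7c_1T+8\bigr\}^{3/5}T^{2/5}.$$
The conclusion follows on taking $c_1$ small and $T_0$ large. $\square$
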